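\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\maxrank}{\boldsymbol{R}}
\newcommand{\savings}{\boldsymbol{S}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sav}{\operatorname{sav}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\arms}{\operatorname{arms}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{Sharp bounds on the maximum rank of skinny tensors over large fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
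Every $m\times n\times p$ tensor is a sum of $mn$ rank-1 tensors. We ask how many of these summands can always be saved when $p=mn-k$. Bshouty showed that for large $m,n$ the answer is $O(\sqrt k)$, and Yang lowered this to $3\sqrt{3k}+O(1)$ by optimizing the same construction.

We prove that Yang's constant is exact over large fields. For $m,n\ge\sqrt{3k}$, the maximum rank of an $m\times n\times(mn-k)$ tensor is $mn-3\sqrt{3k}+O(k^{1/3})$ over every algebraically closed field, over $\mathbb R$, and over every finite field that is sufficiently large in terms of $m$ and $n$. Over the same fields, we determine the maximum rank of $n\times n\times\floor{\theta n^2}$ tensors up to $O(n^{2/3})$ for each fixed $0<\theta<1$. It matches the counting bound to this accuracy exactly when $\theta\le 2/3$.

Over an arbitrary field, including $\F_2$, we show that at least $\sqrt k/2-3$ summands can be saved. Thus the order of Bshouty's bound is correct over every field.

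\section{Introduction}
The rank of a tensor $T\in\F^{m\times n\times p}$ is the least number of summands in a canonical polyadic decomposition (CPD) $T=\sum_i x_i\otimes y_i\otimes z_i$. Let $\maxrank_\F(m,n,p)$ be the maximum rank for this shape. Spending one summand on each fiber $T_{i,j,:}$ gives $\maxrank_\F(m,n,p)\le mn$, with equality when $p\ge mn$. For $1\le k\le mn$ we define the \textit{guaranteed savings}
\[\savings_\F(m,n,k):=mn-\maxrank_\F(m,n,mn-k).\]

Bshouty \cite{bshouty} and Yang \cite{yang25} bound the savings from above. They take a tensor of high rank with a smaller shape $r\times s\times(rs-k)$, obtained by counting, and pad it with slices that each have one nonzero entry. Their argument gives, over every field,
\begin{equation}\label{eq:delta}
\savings_\F(m,n,k)\ \le\ \Delta(m,n,k):=\min_{\substack{1\le r\le m,\ 1\le s\le n\\ rs\ge k}}\ \frac{rs\,(r+s)}{rs-k+r+s},
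\end{equation}
where $r,s$ are integers. Yang observed that the best choice is $r\approx s\approx\sqrt{3k}$, which gives $3\sqrt{3k}+O(1)$.

Is this constant a property of tensor rank, or only of the construction? Either answer is plausible, because maximum rank can exceed the counting bound by an amount comparable to the side lengths. For example, $n\times n\times2$ tensors can have rank $\floor{3n/2}$, while counting gives about $n$. In the optimal shape above, the entire savings is only three times the side length.

We show that over large fields the construction cannot be improved to first order. A field $\F$ is \textit{large} \cite{pop} if every smooth, geometrically irreducible $\F$-variety with an $\F$-point has a Zariski-dense set of $\F$-points. Algebraically closed fields, $\mathbb R$ and $\mathbb Q_p$ are large, and every large field is infinite. We call $\F$ \textit{admissible for $(m,n)$} if it is large, or if it is finite with at least $q_0(m,n)$ elements. The threshold $q_0$ is defined in Section \ref{sec:parameters}.

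\begin{theorem}\label{thm:main}
Let $k\ge1$ and $m,n\ge\sqrt{3k}$, and let $\F$ be admissible for $(m,n)$. Then
\[\maxrank_\F(m,n,mn-k)=mn-3\sqrt{3k}+O(k^{1/3}),\]
where the implied constant is absolute.
\end{theorem}

This is a special case of a result for all shapes whose long side is at least a constant fraction of $mn$. Throughout, we write
\[\mu:=\min(m,n,\sqrt k),\qquad \nu:=k/\mu=\max\left(\sqrt k,\ k/\min(m,n)\right).\]

\begin{theorem}\label{thm:general}
For each $0<\eta<1$ there is a constant $C_\eta$ with the following property. If $1\le k\le(1-\eta)mn$ and $\F$ is admissible for $(m,n)$, then
\[(1-C_\eta\,\mu^{-1/3})\,\Delta(m,n,k)\ \le\ \savings_\F(m,n,k)\ \le\ \Delta(m,n,k).\]
\end{theorem}

\begin{corollary}\label{cor:square}
Fix $0<\theta<1$. For $\F$ admissible for $(n,n)$,
\[\maxrank_\F\left(n,n,\floor{\theta n^2}\right)=n^2-c(\theta)\,n+O_\theta(n^{2/3}),\qquad
c(\theta)=\begin{cases}2/\theta&\theta\le 2/3,\\ 3\sqrt{3(1-\theta)}&\theta\ge2/3.\end{cases}\]
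\end{corollary}

The counting bound for this shape is $n^2-2n/\theta+O_\theta(1)$. It is therefore accurate to within $O(n^{2/3})$ for $\theta\le2/3$, and too small by $\Theta(n)$ for $\theta>2/3$.

A separate, elementary argument covers all fields, with a worse constant.

\begin{theorem}\label{thm:all}
For every field $\F$ and all $1\le k\le mn$, we have $\savings_\F(m,n,k)\ge\nu/2-3\ge \sqrt k/2-3$.
\end{theorem}

When $k\le(1-\eta)mn$ we have $\Delta=O_\eta(\nu)$ (see \eqref{eq:order}). In that range, Theorem \ref{thm:all} determines the order of growth of the savings over every field.

We prove Theorem \ref{thm:all} in Section \ref{sec:reflexive} and the other results in Section \ref{sec:sharp}.

\section{Previous work}
We list the closest results and the ideas that we borrow.
\begin{itemize}
\item Skinny shapes: the study of $\maxrank(m,n,mn-k)$ goes back to Atkinson and Stephens \cite{atkinson-stephens}. Exact results for very small $k$ appear there and in \cite{atkinson-lloyd,yang26}; for instance, $\savings_{\F_2}(m,n,3)=1$ when $m,n\ge3$ \cite{yang26}. Bshouty \cite{bshouty} proved $\savings\le4\sqrt{2k}+O(1)$ for large $m,n$, and Yang \cite{yang25} improved $4\sqrt2$ to $3\sqrt3$. We know of no earlier lower bound on the savings of order $\sqrt k$, over any field.

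\item Maximum versus generic rank: over $\mathbb C$, maximum rank is at most twice generic rank \cite{blekherman-teitler}, which is weaker than the trivial bound in our range. Buczy\'nski and Micha{\l}ek \cite{buczynski-michalek} recently proved that the maximum rank for shape $\floor{an}\times\floor{bn}\times\floor{cn}$ is $\frac{abc}{a+b+c}n^2+O(n^{3/2})$, for fixed $a,b,c>0$, over $\mathbb R$ and algebraically closed fields. Like them, we compute a differential at a very degenerate configuration and then deform it. However, we need an error much smaller than the side lengths, and their criterion cannot beat the trivial bound on skinny shapes (Section \ref{sec:barriers}).

\item Reflexive operator spaces: the dual form of our problem asks for a large reflexive subspace of a given matrix space. Lemma \ref{lem:separating} adapts the separating-vector method of this area \cite{ding}. Other known criteria require every nonzero matrix in an $l$-dimensional space to have rank greater than $l$ or $2l-2$, depending on the field \cite{meshulam-semrl,pazzis}. They do not reach Theorem \ref{thm:main}, where $l$ can be three times the side length of the matrices.

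\item Ranks of slices: Lemma \ref{lem:greedy} iterates an argument of Flanders \cite{flanders}. The proof of Theorem \ref{thm:all} uses a small-field variant of an inequality of Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite[Theorem 1.13]{briet}.

\item Rigidity theory: we borrow the word ``stress'' from this subject. Lemma \ref{lem:glue} is an easy case of body--bar rigidity \cite{tay}.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item Indices start at 0, and $[a]:=\{0,\dots,a-1\}$.
\item Matrices are paired by $\langle g,Z\rangle=\sum_{i,j}g_{i,j}Z_{i,j}$, so that $\langle g,xy\T\rangle=x\T gy$. The annihilator of a matrix space $L$ is $L^\perp$.
\item For a matrix space $K$, we write $x\T K:=\{x\T g:g\in K\}$, and similarly $Ky$ and $X\T KY$.
\item $K\subseteq\F^{m\times n}$ \textit{fits in an $r\times s$ box} if, after invertible row and column operations, all of $K$ is supported on the top-left $r\times s$ corner.
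\item $\Fbar$ is the algebraic closure of $\F$. A \textit{generic} point of an affine space or Grassmannian is one outside some proper Zariski-closed subset. If $\F$ is infinite, finitely many such conditions can be met at once by an $\F$-point.
\end{itemize}

\section{Reflexive subspaces}\label{sec:reflexive}
\subsection{Duality}
\begin{definition}
A space $L\subseteq\F^{m\times n}$ is reflexive if $L^\perp$ is spanned by rank-1 matrices. For $K\subseteq\F^{m\times n}$, let $\sav(K)$ be the largest dimension of a reflexive subspace of $K$.
\end{definition}

Equivalently, $L$ is reflexive if it contains every matrix $f$ such that $x\T f\in x\T L$ for all $x$. Indeed, the latter condition says that $x\T fy=0$ whenever $xy\T\in L^\perp$. Note that $\sav$ is monotone under inclusion.

\begin{lemma}\label{lem:dual}
Over every field:
\begin{enumerate}[(a)]
\item $\savings_\F(m,n,k)$ is the minimum of $\sav(K)$ over all $k$-dimensional $K\subseteq\F^{m\times n}$;
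\item if $K$ fits in an $r\times s$ box, then $\sav(K)$ is unchanged when $K$ is viewed inside $\F^{r\times s}$;
\item inequality \eqref{eq:delta} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The rank of $T$ is the least dimension of a space that is spanned by rank-1 matrices and contains all slices $T_{:,:,i}$. Taking annihilators gives $\rk(T)=mn-\sav(K)$, where $K$ is the annihilator of the slices. For tensors with $mn-k$ slices, $K$ ranges over all spaces of dimension at least $k$.

(b) Suppose $L$ is supported on the corner. Then $L^\perp$ is the direct sum of the annihilator of $L$ within the corner and the span of the unit matrices outside the corner. Projecting onto the corner does not increase rank. So $L$ is reflexive in one ambient space if and only if it is reflexive in the other.

(c) By (a) and (b), $\savings_\F(m,n,k)\le\savings_\F(r,s,k)$. Let $p=rs-k$. The counting bound gives $\maxrank_\F(r,s,p)\ge rsp/(r+s+p)$; here one counts CPDs if $\F$ is finite and parameters if $\F$ is infinite. Subtracting from $rs$ gives the claim.
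\end{proof}

\subsection{A bound over every field}
Let $d(K)$ be the maximum of $\dim(x\T K)$ and $\dim(Ky)$ over all vectors $x,y$ with entries in $\F$.

\begin{lemma}\label{lem:separating}
Over every field, $\sav(K)\ge d(K)/2-2$.
\end{lemma}
\begin{proof}
After transposing if necessary, some $W:=x_0\T K$ has dimension $d:=d(K)$. We may assume $d\ge5$. By passing to a subspace of $K$, we may also assume that $g\mapsto x_0\T g$ is an isomorphism $K\to W$. Set $l=\floor{(d-3)/2}\ge d/2-2$.

For $x\in\F^m$, define $M_x:W\to\F^{1\times n}$ by $M_x(x_0\T g)=x\T g$. Adding a multiple of $x_0$ to $x$ shifts the eigenvalues of $M_x$. We can therefore choose $x'\in x+\F x_0$ so that $\ker M_{x'}$ is a largest one among the eigenspaces $\{w\in W:M_{x'}w=\lambda w\}$, $\lambda\in\F$. Every eigenspace with $\lambda\ne0$ then has dimension at most $d/2$.

Call $x$ \textit{good} for an $l$-dimensional space $N\subseteq W$ if $N\cap M_{x'}N=0$. If $x$ is not good, then $N$ contains either a plane spanned by some $w$ and $M_{x'}w$, or an eigenvector with nonzero eigenvalue. We claim that for some $N$ the good vectors span $\F^m$.
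\begin{itemize}
\item Suppose $\F$ is infinite. For fixed $x$, the planes form a family of dimension at most $d-1$, and containing one of them imposes $2(d-l)>d-1$ conditions on $N$. There are finitely many nonzero eigenspaces with $\lambda\ne0$, each of dimension less than $d-l$. So every standard basis vector is good for a generic $N$.
\item Suppose $|\F|=q$. A uniformly random $N$ contains a given $j$-dimensional subspace with probability at most $q^{-j(d-l)}$. There are at most $q^d$ planes and at most $q^{d/2}$ eigenlines to avoid. So a fixed $x$ fails to be good with probability at most $q^{2l-d}+q^{l-d/2}\le2^{-3}+2^{-3/2}<1/2$. For some $N$, more than half of all vectors are good, and these cannot lie in a proper subspace.
\end{itemize}

Let $L\subseteq K$ correspond to this $N$, and suppose $x\T f\in x\T L$ for all $x$. By subtracting an element of $L$, we may assume $x_0\T f=0$. If $x$ is good, then $x\T f=x'{}\T f=(x'+x_0)\T f$. Hence
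\[x\T f=M_{x'}w=M_{x'}w'+w'\qquad\text{for some }w,w'\in N.\]
Then $w'=M_{x'}(w-w')$ lies in $N\cap M_{x'}N=0$, so $x\T f=0$. Since the good vectors span, $f=0$. Thus $L$ is reflexive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\dim K=k$ and $d=d(K)$. Let $K_i$ consist of the matrices in $K$ whose first $i$ rows vanish. Let $W_i$ be the space of $i$-th rows of matrices in $K_i$, and let $d_i=\dim W_i\le d$. Since $\sum_id_i=k$, we have $d\ge k/m$, and by symmetry $d\ge k/n$.

By triangularity, $\dim(Ky)$ is at least the number of indices $i$ with $W_iy\ne0$. If $\F$ is infinite, a generic $y$ makes this number at least $k/d$. If $|\F|=q$, its average over $y$ is
\[\sum_i(1-q^{-d_i})\ \ge\ \sum_i\frac{d_i}{d_i+1}\ \ge\ \frac k{d+1}.\]
In both cases $k\le d(d+1)$, so $d\ge\sqrt k-1/2$. Hence $d\ge\nu-1/2$, and Lemmas \ref{lem:dual} and \ref{lem:separating} finish the proof.
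\end{proof}

\section{The sharp bound}\label{sec:sharp}
Until the end of Section \ref{sec:deform}, $\F$ is infinite.

Given $K\subseteq\F^{r\times s}$, we want $l$ independent matrices in $K$ with $rs-l$ independent common zeros $xy\T$. The value of $l$ that we aim for usually exceeds $r+s$, so the matrices and their zeros have to be chosen together.

We first choose matrices that vanish on many small blocks, and place more than $rs$ zeros inside those blocks. These zeros span a space of dimension less than $\dim K$, which is far too small. We then show that the configuration can be deformed, with the matrices staying in $K$, until the zeros span the whole annihilator.

\subsection{Hooks}
\begin{lemma}\label{lem:greedy}
Let $K\subseteq\F^{r\times s}$ and $a,e\ge1$. At least one of the following holds:
\begin{enumerate}[(i)]
\item $X\T KY=\F^{a\times e}$ for some $X\in\F^{r\times a}$ and $Y\in\F^{s\times e}$;
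\item $K$ has a subspace of codimension at most $a\cdot\min(s,d(K))$ that fits in an $r\times\min(s,e-1)$ box.
\end{enumerate}
In particular, (i) holds if $\dim K\ge as+er$.
\end{lemma}
\begin{proof}
Let $K_0=K$. For $i\in[a]$, choose $x_i$ to maximize the dimension of $W_i:=x_i\T K_i$, and set $K_{i+1}=\{g\in K_i:x_i\T g=0\}$.

We claim that $u\T g\in W_i$ for all $g\in K_{i+1}$ and all $u$. Choose matrices $g_j\in K_i$ such that the rows $x_i\T g_j$ form a basis of $W_i$. If $u\T g\notin W_i$, then for all but finitely many $\lambda\in\F$, the rows $(x_i+\lambda u)\T g_j$ together with $(x_i+\lambda u)\T g=\lambda u\T g$ are independent. This contradicts the choice of $x_i$.

It follows that $W_0\supseteq\dots\supseteq W_{a-1}$, and that all rows of matrices in $K_a$ lie in $W_{a-1}$. If $\dim W_{a-1}<e$, then $K_a$ witnesses (ii). Otherwise choose $Y$ with $W_{a-1}Y=\F^{1\times e}$. Then $W_iY=\F^{1\times e}$ for all $i$, and (i) follows by triangularity, with the $x_i$ as the columns of $X$.

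Finally, (ii) implies $\dim K<as+er$.
\end{proof}

\begin{definition}
A frame of type $(a,b;r',s')$ is a tuple of matrices $X\in\F^{r\times a}$, $Y\in\F^{s\times b}$, $X'\in\F^{r\times r'}$, $Y'\in\F^{s\times s'}$. For $g\in\F^{r\times s}$, it defines
\[\core(g):=X\T gY\in\F^{a\times b},\qquad \arms(g):=(X\T gY',\ X'{}\T gY)\in E:=\F^{a\times s'}\oplus\F^{r'\times b}.\]
A space $K$ has a hook of this type if $(\core,\arms):K\to\F^{a\times b}\oplus E$ is surjective for some frame.
\end{definition}

The next lemma says that a space without a long hook nearly fits in a smaller box.

\begin{lemma}\label{lem:hook}
If $K\subseteq\F^{r\times s}$ has no hook of type $(a,b;r',s')$, where $r'\le r$ and $b+s'\le s$, then $K$ has a subspace of codimension at most $as+br$ that fits in an $r\times(b+s'-1)$ box or an $(r'-1)\times s$ box.
\end{lemma}
\begin{proof}
Suppose there is no such subspace. By Lemma \ref{lem:greedy} with $e=b+s'$, there is an $X$ such that $g\mapsto(X\T gY,X\T gY')$ is surjective on $K$ for generic $(Y,Y')$.

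The space $K'=\{g\in K:X\T g=0\}$ has codimension at most $as$ in $K$. By the transpose of Lemma \ref{lem:greedy}, we have $X'{}\T K'Y=\F^{r'\times b}$ for generic $(X',Y)$. A choice of $(X',Y,Y')$ satisfying both conditions gives a hook.
\end{proof}

\subsection{One block}
In this subsection and the next, $\sigma,a,b,c$ are positive integers, $\sigma$ divides both $a$ and $b$, and
\[w:=ab,\qquad h:=w+c,\qquad \tau:=\min\left(\sigma,\ \frac{h}{c+\sigma(a+b)}\right).\]
We assume $\tau\ge1$.

Given points $(\xi_i,\zeta_i)\in\F^a\times\F^b$ for $i\in[h]$, let
\[\mathcal C:=\Big\{\gamma\in\Fbar^h:\ \sum_i\gamma_i\,\xi_i\zeta_i\T=0\Big\}.\]
For a subspace $D\subseteq\mathcal C$, let $D*\xi\subseteq\Fbar^h$ be the span of the vectors $(\gamma_i\,\xi_{i,u})_{i\in[h]}$ for $\gamma\in D$ and $u\in[a]$. Define $D*\zeta$ in the same way.

\begin{lemma}\label{lem:points}
For generic points, the matrices $\xi_i\zeta_i\T$ span $\F^{a\times b}$, so that $\dim\mathcal C=c$, and every $D\subseteq\mathcal C$ of dimension $j\ge1$ satisfies
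\[\dim(D*\xi)\ge a+\tau(j-1),\qquad\dim(D*\zeta)\ge b+\tau(j-1).\]
\end{lemma}
\begin{proof}
On the open set of configurations that span, the spaces $\mathcal C$ form a vector bundle. Violating an inequality is a closed condition on the associated Grassmann bundle, whose projection to the base is a closed map. So each inequality is an open condition on the points. By symmetry, it suffices to give one spanning configuration that satisfies the first inequality.

Let $M=\sigma b$ and $a_1=a/\sigma$, and define the sets of integers
\[A=[\sigma]+M\cdot[a_1],\qquad B=\sigma\cdot[b].\]
Then $|A|=a$, $|B|=b$ and $A+B=[w]$. Choose distinct $t_0,\dots,t_{h-1}\in\F$, and let $\xi_i=(t_i^u)_{u\in A}$ and $\zeta_i=(t_i^v)_{v\in B}$. These points span, by the Vandermonde determinant. By Lagrange interpolation, $\mathcal C$ consists of the vectors $(\lambda_iP(t_i))_i$ with $\deg P<c$, where $\lambda_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$.

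The nonzero polynomials corresponding to $D$ have exactly $j$ distinct degrees, which form a set $I\subseteq[c]$. Multiplying them by the monomials with exponents in $A$ produces every degree in $I+A$. All these degrees are less than $h$, so $\dim(D*\xi)\ge|I+A|$. It remains to show that $|I+A|\ge a+\tau(j-1)$.

The definition of $\tau$ gives
\begin{equation}\label{eq:tau}
(\tau-1)(c+M)\le w-M-a.
\end{equation}
Let $I_1=I+[\sigma]$, and suppose $I_1$ meets $\rho_1$ residue classes modulo $M$. Adding $M\cdot[a_1]$ creates at least $a_1-1$ new elements in each of these classes, so
\[|I+A|\ge|I_1|+(a_1-1)\rho_1.\]
If $\rho_1=M$, the right side is at least $j+w-M$, which is at least $a+\tau(j-1)$ by \eqref{eq:tau}.

Otherwise, translate $I$ so that $I_1$ misses the residue $M-1$. Every element of $I$ then has the form $u+Mv$ with $0\le u\le M-1-\sigma$, so adding $[\sigma]$ causes no carries. Suppose $I$ meets $\rho$ residue classes, and its fullest class has $j_*$ elements. At least $j_*$ values of $v$ occur, so $|I_1|\ge j+(\sigma-1)j_*$. Also $\rho_1\ge\rho+\sigma-1$. Together these give
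\[|I+A|\ \ge\ a+(j-1)+(\sigma-1)(j_*-1)+(a_1-1)(\rho-1).\]
We have $\sigma-1\ge\tau-1$. Since $j_*\le(c+M)/M$, inequality \eqref{eq:tau} also gives $a_1-1\ge(\tau-1)j_*$. So the last two terms add up to at least $(\tau-1)(j_*\rho-1)\ge(\tau-1)(j-1)$.
\end{proof}

From now on, fix points $(\xi_i,\zeta_i)$ as in Lemma \ref{lem:points}.

\begin{lemma}\label{lem:local}
Suppose $l\ge1$ and $l+2c\le\tau(r'+s')$. Then $l$ generic elements of $E$ are independent, and their span $N$ has the following property over $\Fbar$. Let $H_i=(H_i',H_i'')\in E$ for $i\in[h]$, and suppose that
\begin{enumerate}[(a)]
\item $\sum_iH_i\otimes\xi_i\zeta_i\T=0$;
\item $\xi_i\T H_i'=0$ and $H_i''\zeta_i=0$ for all $i$;
\item the $H_i$ span a space of dimension at most 1 modulo $N$.
\end{enumerate}
Then all $H_i$ are zero.
\end{lemma}
\begin{proof}
Let $e=\dim E=as'+br'$. Since $\tau\le\sigma\le\min(a,b)$, we have $l<e$.

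Consider a family $H=(H_i)_i$ that satisfies (a) and (b) and spans a space $P\subseteq E$ of dimension $j\ge1$. By (a), we have $H\in D\otimes E$ for some $j$-dimensional $D\subseteq\mathcal C$. On $D\otimes E$, condition (b) imposes $\dim(D*\xi)$ independent equations for each of the $s'$ columns of $H'$, and $\dim(D*\zeta)$ for each of the $r'$ rows of $H''$. By Lemma \ref{lem:points}, the solutions form a space of dimension at most
\[je-s'\big(a+\tau(j-1)\big)-r'\big(b+\tau(j-1)\big)=(j-1)\big(e-\tau(r'+s')\big).\]
In particular, $j=1$ is impossible. For $2\le j\le c$, letting $D$ vary shows that these families $H$, up to scaling, form a set of dimension at most
\[j(c-j)+(j-1)\big(e-\tau(r'+s')\big)-1.\]

Condition (c) says that $N$ contains a hyperplane of $P$. For fixed $H$, this has codimension at least $(j-1)(e-l-1)$ in the Grassmannian of $l$-dimensional spaces $N$. This codimension exceeds the preceding dimension, because
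\[j(c-j)\le(j-1)(2c-1)\le(j-1)\big(\tau(r'+s')-l-1\big).\]
So a generic $N$ satisfies (c) for none of these families.
\end{proof}

\subsection{Many blocks}\label{sec:deform}
The following lemma lets us compare different blocks.

\begin{lemma}\label{lem:glue}
Let $J\ge2$ and $Jw\ge l$. Choose generic linear maps $\varphi_{\alpha,\beta}:\F^l\to\F^w$ for all ordered pairs of distinct $\alpha,\beta\in[J]$. If vectors $v_\alpha\in\Fbar^l$ satisfy $\varphi_{\alpha,\beta}(v_\alpha-v_\beta)=0$ for all such pairs, then all $v_\alpha$ are equal.
\end{lemma}
\begin{proof}
The conclusion says that a linear system has the largest rank it can have, so one example suffices. Take $\varphi_{\alpha,\beta}=\varphi_\beta$, where the $J$ maps $\varphi_\beta$ have no common kernel. For each $\beta$, the equations make $\varphi_\beta(v_\alpha)$ independent of $\alpha$. Hence $v_\alpha$ is independent of $\alpha$.
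\end{proof}

We can now prove the main step.

\begin{lemma}\label{lem:main}
Let $\F$ be large, and suppose $K\subseteq\F^{r\times s}$ has a hook of type $(a,b;r',s')$. Let $l,t\ge1$ and $J\ge2$ be integers, set $Q=c\cdot\max(J,\ceil{r/a})$, and assume that
\begin{enumerate}[(A)]
\item $l+2c\le\tau(r'+s')$;
\item $Jw\ge l$ and $\dim K\ge tw+(J+1)(as+br)$;
\item $th>rs+Q$.
\end{enumerate}
Then $\sav(K)\ge l$.
\end{lemma}
\begin{proof}
\textit{Step 1: the starting configuration.}
Choose generic frames $(X_\alpha,Y_\alpha,X'_\alpha,Y'_\alpha)$ for $\alpha\in[t]$, with associated maps $\core_\alpha$ and $\arms_\alpha$. We claim the following.
\begin{enumerate}[(P1)]
\item For each $\alpha$, the map $\arms_\alpha$ and the $t$ maps $\core_\beta$ are jointly surjective on $K$.
\item For each $J$-element set $I\subseteq[t]$, the maps $g\mapsto X_\alpha\T gY_\beta$ for distinct $\alpha,\beta\in I$ and the $t$ maps $\core_\beta$ are jointly surjective on $K$.
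\item The columns of any $\ceil{r/a}$ of the matrices $X_\alpha$ span $\F^r$.
\end{enumerate}
All of these are open conditions, so it suffices to satisfy each instance separately. This is clear for (P3).

For (P1), take frame $\alpha$ to be a hook, which imposes at most $as+br$ linear conditions on $K$. For (P2), choose the frames in $I$ by Lemma \ref{lem:greedy} with sizes $Ja$ and $Jb$, which imposes $J^2w\le J(as+br)$ conditions. In both cases, add the remaining cores one at a time, by applying Lemma \ref{lem:greedy} to the common kernel of the maps chosen so far. By (B), this kernel always has dimension at least $as+br$. The claim follows.

Choose generic $g_0,\dots,g_{l-1}$ in the subspace of $K$ on which all cores vanish, and let $L$ be their span. By (P1) and (A), each $\arms_\alpha$ is injective on $L$, and its image has the property in Lemma \ref{lem:local}. By (P2) and Lemma \ref{lem:glue}, the following holds for every $J$-element set $I\subseteq[t]$:
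\begin{equation}\label{eq:glue}
\text{if } v_\alpha\in L\ (\alpha\in I)\text{ and }X_\alpha\T(v_\alpha-v_\beta)Y_\beta=0\text{ for all }\alpha\ne\beta,\text{ then all }v_\alpha\text{ are equal.}
\end{equation}

Let $\mathcal Z$ be the scheme of tuples
\[\Big((g_j)_{j\in[l]},\ (x_i,y_i)_{i\in[th]}\Big)\in K^l\times(\F^r\times\F^s)^{th}\quad\text{with}\quad x_i\T g_jy_i=0\ \text{ for all }i,j.\]
Our matrices $g_j$, together with the $th$ points $(X_\alpha\xi_i,Y_\alpha\zeta_i)$, give an $\F$-point $P_0$ of $\mathcal Z$. For any point $P$ of $\mathcal Z$, write $L_P$ for the span of its matrices, so that $L_{P_0}=L$. Until the last paragraph of the proof, we extend scalars to $\Fbar$.

\medskip
\textit{Step 2: stresses.}
For a point $P$ and a matrix space $\Lambda$, a \textit{$\Lambda$-stress at $P$} is a family $(H_i)_{i\in[th]}$ of matrices in $\Lambda$ such that
\[x_i\T H_i=0\ \text{ and }\ H_iy_i=0\quad\text{for all }i,\qquad\qquad\sum_i(x_i\T gy_i)\,H_i=0\quad\text{for all }g\in K.\]
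The rows of the Jacobian of the equations of $\mathcal Z$ are the linear forms
\begin{equation}\label{eq:jac}
x_i\T\dot g_jy_i+\dot x_i\T g_jy_i+x_i\T g_j\dot y_i
\end{equation}
in the variables $\dot g_j\in K$, $\dot x_i$ and $\dot y_i$. Suppose the $g_j$ are independent. Then coefficients $\omega_{i,j}$ give a linear relation among these rows exactly when $H_i=\sum_j\omega_{i,j}g_j$ is a stress. So the Jacobian has full row rank if and only if there is no nonzero $L_P$-stress.

\medskip
\textit{Step 3: stresses at $P_0$.}
We show that there is no nonzero $L$-stress at $P_0$, and that for every matrix $f\notin L$, the space of $(L+\Fbar f)$-stresses has dimension at most $Q$. Note that $f$ need not lie in $K$.

Let $\Lambda=L+\Fbar f$, and let $(H_{\alpha,i})$ be a $\Lambda$-stress, indexed by the block $\alpha\in[t]$ and the point $i\in[h]$. The cores are jointly surjective on $K$, so $\sum_iH_{\alpha,i}\otimes\xi_i\zeta_i\T=0$ for each $\alpha$. Thus the family $(\arms_\alpha(H_{\alpha,i}))_i$ satisfies (a), (b) and (c) of Lemma \ref{lem:local}, and it must vanish. Since $\arms_\alpha$ is injective on $L$, every $L$-stress is zero.

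Call $\alpha$ \textit{active} if some $\Lambda$-stress is nonzero on block $\alpha$. In that case the kernel of $\arms_\alpha$ on $\Lambda$ is spanned by a unique $f_\alpha\in f+L$. Every stress then has the form $H_{\alpha,i}=\gamma_if_\alpha$ on this block, for some $\gamma\in\mathcal C$. So each active block contributes at most $c$ to the dimension of the space of stresses.

For an active block, take a stress with $\gamma\ne0$. By the case $j=1$ of Lemma \ref{lem:points}, the vectors $\xi_i$ with $\gamma_i\ne0$ span $\Fbar^a$, and the corresponding $\zeta_i$ span $\Fbar^b$. The stress conditions therefore give
\[X_\alpha\T f_\alpha=0,\qquad f_\alpha Y_\alpha=0.\]
Hence $X_\alpha\T(f_\alpha-f_\beta)Y_\beta=0$ for any two active blocks.

If at least $J$ blocks are active, then \eqref{eq:glue}, applied to the matrices $f_\alpha-f$, shows that all $f_\alpha$ are equal. Their common value is nonzero and is annihilated by $X_\alpha\T$ for every active $\alpha$. By (P3), fewer than $\ceil{r/a}$ blocks are active. In either case the space of stresses has dimension at most $Q$.

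\medskip
\textit{Step 4: deformation.}
By Steps 2 and 3, the Jacobian has full row rank at $P_0$. The open subscheme of $\mathcal Z$ where this holds is smooth. Let $\mathcal Z_0$ be its connected component containing $P_0$. Being smooth and connected with an $\F$-point, $\mathcal Z_0$ is geometrically irreducible. Let $\mathcal U\subseteq\mathcal Z_0$ be the set of points $P$ such that:
\begin{itemize}
\item the $g_j$ are independent;
\item for every $\Lambda\supseteq L_P$ of dimension $l+1$, the $\Lambda$-stresses at $P$ have dimension at most $Q$;
\item the span of the matrices $x_iy_i\T$ has the largest dimension that it attains on $\mathcal Z_0$.
\end{itemize}
The first two conditions hold at $P_0$. They define an open set, because the spaces $\Lambda$ form a projective bundle on which the dimension of the space of stresses is upper semicontinuous. The third condition is also open and nonempty. By irreducibility, $\mathcal U$ is a nonempty open set.

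We claim that at every $P\in\mathcal U$, the matrices $x_iy_i\T$ span $L_P^\perp$. If not, some $f\notin L_P$ satisfies $x_i\T fy_i=0$ for all $i$. Let
\[\Gamma=\Big\{\gamma\in\Fbar^{th}:\ \sum_i\gamma_i\,x_iy_i\T=0\Big\},\qquad\text{so that}\quad\dim\Gamma\ge th-rs>Q.\]
The span of the $x_iy_i\T$ has constant dimension on the smooth variety $\mathcal U$. So each $\gamma\in\Gamma$ extends to a regular family of linear relations near $P$. Differentiate this relation along a tangent vector at $P$, and pair the result with $f$. The terms containing $\dot\gamma_i$ vanish, leaving
\[\sum_i\gamma_i\left(\dot x_i\T fy_i+x_i\T f\dot y_i\right)=0.\]

This linear form vanishes on the kernel of the Jacobian. It is therefore a combination of the rows \eqref{eq:jac}, say with coefficients $\omega_{i,j}$. Set
\[H_i=\gamma_if-\sum_j\omega_{i,j}g_j.\]
Comparing coefficients of $\dot x_i$ and $\dot y_i$ gives $H_iy_i=0$ and $x_i\T H_i=0$. Comparing coefficients of $\dot g_j$ gives $\sum_i\omega_{i,j}\,x_i\T gy_i=0$ for all $g\in K$. Also $\sum_i\gamma_i\,x_i\T gy_i=0$, since $\gamma\in\Gamma$.

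Thus $(H_i)$ is an $(L_P+\Fbar f)$-stress whose coefficient vector on $f$ is $\gamma$. Since $\gamma\in\Gamma$ was arbitrary, these stresses have dimension greater than $Q$. This contradicts $P\in\mathcal U$ and proves the claim.

Finally, $\F$ is large and $\mathcal Z_0$ has the $\F$-point $P_0$, so $\mathcal U$ contains an $\F$-point $P$. Then $L_P$ is an $l$-dimensional reflexive subspace of $K$ over $\F$.
\end{proof}

\subsection{Choosing parameters}\label{sec:parameters}
\begin{proof}[Proof of Theorem \ref{thm:general}]
The upper bound is Lemma \ref{lem:dual}(c). For the lower bound, first let $\F$ be large, and assume $m\le n$. All implied constants depend only on $\eta$. Set $\eps=\mu^{-1/3}$, so that $k=\nu/\eps^3$ and $\nu\ge\eps^{-3}$. We may assume that $\eps$ is smaller than any given constant, since otherwise a large $C_\eta$ makes the bound trivial.

We first check that $\Delta:=\Delta(m,n,k)$ satisfies
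\begin{equation}\label{eq:order}
\nu/2\le\Delta\le O(\nu).
\end{equation}
Every pair in \eqref{eq:delta} has $rs\ge\nu$ and $r+s\ge\nu$, which gives the lower bound. For the upper bound, let $k^+=k/(1-\eta)\le mn$, and take $r=\min(m,\lceil\sqrt{k^+}\,\rceil)$ and $s=\ceil{k^+/r}\le n$. Then $r+s=O(\nu)$ and $rs-k\ge\eta rs$, so $\Delta\le(r+s)/\eta$.

Let $K\subseteq\F^{m\times n}$ have dimension $k$. We must show that $\sav(K)\ge(1-O(\eps))\Delta$. By Lemma \ref{lem:dual}(b), we may replace $K$ by a subspace and work inside any box that contains it.

\medskip
\textit{Finding a small box.}
If $d(K)\ge2\Delta+4$, then Lemma \ref{lem:separating} finishes the proof. So assume $d:=d(K)=O(\nu)$. Apply Lemma \ref{lem:greedy} with $a=1$ and $e=d+1$, and then apply its transpose. Alternative (i) is impossible both times. After losing at most $2d$ dimensions, $K$ fits in an $r\times s$ box with
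\[r\le\min(m,d)=O(\mu),\qquad s\le\min(n,d)=O(\nu).\]

\textit{Finding a hook.}
Set
\[\sigma=\ceil{1+2\Delta/\nu}=O(1),\qquad a=\sigma\ceil{1/\eps},\qquad b=\sigma\ceil{\eps^2\nu}.\]
Then $w=\Theta(\eps\nu)$ and $as+br=O(\nu/\eps)$. For the current box, let
\[r'=\ceil{(1-\eps)r},\qquad s'=\ceil{(1-\eps)s}-b.\]
As long as $\dim K\ge k/2$, we have $r=\Theta(\mu)$ and $s=\Theta(\nu)$, so $r'$ and $s'$ are positive.

If $K$ has no hook of type $(a,b;r',s')$, apply Lemma \ref{lem:hook} and repeat in the new box. Each round costs $O(\nu/\eps)$ dimensions and multiplies $rs$ by at most $1-\eps$. Initially $rs=O(k)$, so some number $O(1/\eps)$ of rounds would bring $rs$ below $k/2$. Those rounds would cost only $O(\nu/\eps^2)=O(\eps k)$ dimensions, which is incompatible with $\dim K\le rs$. So the process stops earlier, at a space $K\subseteq\F^{r\times s}$ that has a hook and satisfies $\dim K\ge(1-O(\eps))k$.

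\medskip
\textit{Applying Lemma \ref{lem:main}.}
Let
\[\kappa=\max\left(\frac{rs-k}{k},\ \frac{r+s}{\Delta}\right)=\Theta(1).\]
We have
\begin{equation}\label{eq:kappa}
rs\le(1+\kappa)k,\qquad\Delta\le(r+s)(1+1/\kappa),\qquad1+1/\kappa\le\sigma.
\end{equation}
The first inequality is immediate. The second is immediate if $\kappa=(r+s)/\Delta$. Otherwise $rs>k$ and $1+1/\kappa=rs/(rs-k)$, and it follows from the definition of $\Delta$. The third holds because $rs\ge k/2$ and $r\le m$ imply $r+s\ge\nu/2$.

Take $J=\ceil{\Delta/w}+1=O(1/\eps)$, and let $t$ be the largest integer with $\dim K\ge tw+(J+1)(as+br)$. Then $tw\ge(1-O(\eps))k$, and (B) holds for every $l\le\Delta$.

Take $c=\ceil{(\kappa+C\eps)w}$, where the constant $C$ is large enough that
\[th\ \ge\ tw\,(1+\kappa+C\eps)\ \ge\ (1+\kappa+\eps)k\ \ge\ rs+\eps k.\]
Since $Q=O(\eps\nu)\cdot O(\eps\mu)=O(\eps^2k)$, condition (C) holds.

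We have $c=(\kappa+O(\eps))w$ and $\sigma(a+b)=O(\eps w)$. By \eqref{eq:kappa},
\[\tau\ge(1-O(\eps))(1+1/\kappa)>1.\]
Also $r'+s'\ge(1-O(\eps))(r+s)$ and $c=O(\eps\Delta)$. Using \eqref{eq:kappa} again,
\[\tau(r'+s')-2c\ge(1-O(\eps))\Delta.\]
So (A) holds for an integer $l$ with $(1-O(\eps))\Delta\le l\le\Delta$, and Lemma \ref{lem:main} gives $\sav(K)\ge l$. This proves the theorem for large fields.

\medskip
\textit{Finite fields.}
Fix $m,n,k$, and let $R^*$ be the maximum of $\maxrank_\F(m,n,mn-k)$ over all large fields. The statement $\maxrank_\F(m,n,mn-k)\le R^*$ is a first-order sentence about $\F$. If it failed for infinitely many finite fields, it would fail in a nonprincipal ultraproduct of them. Such an ultraproduct is pseudo-algebraically closed \cite{ax} and hence large \cite{pop}, which is a contradiction.

So only finitely many finite fields are exceptions. We define $q_0(m,n)$ to be the least integer exceeding the sizes of all exceptions, over all $1\le k\le mn$. The theorem then holds for every admissible field.
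\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:square}]
Let $G(v)=2v^3/(v^2-k)$ for $v>\sqrt k$. This function decreases until $v=\sqrt{3k}$, where it equals $3\sqrt{3k}$, and increases afterwards.

For a pair $(r,s)$ in \eqref{eq:delta}, set $u=\sqrt{rs}\ge\sqrt k$. Since $r+s\ge2u$,
\begin{equation}\label{eq:G}
\frac{rs(r+s)}{rs-k+r+s}\ \ge\ \frac{2u^3}{u^2-k+2u}\ \ge\ \left(1-\frac3{\sqrt k}\right)G(u+1).
\end{equation}
In the other direction, the pair $(r,r)$ gives a value of at most $G(r)$ whenever $r>\sqrt k$.

If $m,n\ge\sqrt{3k}$, then \eqref{eq:G} and the choice $r=\lceil\sqrt{3k}\,\rceil$ give $\Delta=3\sqrt{3k}+O(1)$. In this range $\mu=\sqrt k$ and $k\le mn/3$. Theorem \ref{thm:general} with $\eta=2/3$ now gives Theorem \ref{thm:main}.

For the corollary, let $k=n^2-\floor{\theta n^2}$ with $n$ large. If $\theta>2/3$, Theorem \ref{thm:main} applies. If $\theta\le2/3$, then $u\le n\le\sqrt{3k}$, so
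\[G(u+1)\ge G\big(\min(n+1,\sqrt{3k})\big)=2n/\theta+O_\theta(1).\]
Together with \eqref{eq:G} and the choice $r=n$, this gives $\Delta=2n/\theta+O_\theta(1)$. Now apply Theorem \ref{thm:general} with $\eta=\theta/2$.
\end{proof}

\subsection{Barriers}\label{sec:barriers}
We first explain why the criterion of \cite{buczynski-michalek} does not apply here. That criterion proves $\maxrank(m,n,p)\le R$ from a CPD $0=\sum_{i\in[R]}x_i\otimes y_i\otimes z_i$ at which the differential of the CPD map is surjective.

Suppose such a CPD exists with $R<mn$. The $x_i\otimes y_i$ do not span $\F^{m\times n}$, so surjectivity forces the $z_i$ to span $\F^p$. The variations $\dot z_i=Az_i$, for $A\in\F^{p\times p}$, then form a $p^2$-dimensional subspace of the kernel of the differential. Hence $R(m+n+p)-mnp\ge p^2$, which implies $p^2<mn(m+n)$. So the criterion cannot save even one summand when $p^2\ge mn(m+n)$. For $m=n$, this covers all $p\ge\sqrt2\,n^{3/2}$.

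Our method has its own limitation. It produces a nonempty open subset of a variety and needs that subset to have an $\F$-point. We cannot guarantee this over $\mathbb Q$ or over a fixed finite field, and our threshold $q_0(m,n)$ is not explicit. Over those fields, the ratio $\savings_\F(m,n,k)/\sqrt k$ for $m,n\ge\sqrt{3k}$ is only confined between $1/2-o(1)$ and $3\sqrt3+o(1)$.

\begin{problem}
Is $\savings_{\F_2}(m,n,k)=(3\sqrt3+o(1))\sqrt k$ as $k\to\infty$ with $m,n\ge\sqrt{3k}$?
\end{problem}

\section{Conclusion}
For $m,n\ge\sqrt{3k}$, the guaranteed savings for shape $m\times n\times(mn-k)$ grows like $\sqrt k$ over every field. Over large fields, and over finite fields that are sufficiently large for the shape, it is $3\sqrt{3k}+O(k^{1/3})$. Over these fields, the padded tensors of Bshouty and Yang are therefore the hardest ones to first order.

Besides the constant over small fields, two questions remain. We do not know whether the error term $O(k^{1/3})$ can be reduced to $O(1)$. We also do not know how to find a CPD attaining the sharp bound efficiently, since our deformation argument only proves that one exists.

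\end{document}
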